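# Instrument strength and exact efficiency in functional linear models with persistent regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the regression of a scalar on an endogenous curve that is persistent in infinitely many directions. The slope lies in a Sobolev ellipsoid of order $s$ in a known basis, along which the variances of the persistent component decay like $j^{-2a}$. For linear processes with memory $0<d<3/2$ and bounded innovation densities, and for errors with bounded spectrum, the minimax rate without instruments is $n^{-sd/(s+a+d)}$ under unrestricted endogeneity. An instrument with degree of ill-posedness $b$ and regular sample moments improves this rate if and only if $s+a>2d(s+b)$.

The main result concerns Gaussian systems integrated of any known order $d>1/2$, whose innovations have a nonsingular spectrum and an asymptotically diagonal long-run covariance. It gives the exact asymptotic minimax mean square error, and a penalized estimator that comes arbitrarily close to it given $s$, $a$, $d$ and the radius of the ellipsoid. The filter differs from Pinsker's, because the estimation error is a stochastic trend that acts as additional noise. Endogeneity and instruments enter the constant only through one conditional long-run variance. Even with exogenous Gaussian innovations, if the intercept is unknown, no nonzero continuous linear functional of the slope can be estimated uniformly at the rate $n^{-d}$ of finite dimensional cointegration.

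**Keywords:** functional data, instrumental variable, cointegration, long memory, Pinsker constant.

**JEL Classification:** C14, C22, C26

## 1 Introduction

Curves used as regressors in economics, such as age profiles or income densities, are often recorded once per period and drift over time. Their effect on a scalar outcome is described by

$$y_t=\mu+\langle z_t,\varphi\rangle+u_t,\qquad t=1,\dots,n, \tag{1.1}$$

where $z_t$ and $\varphi$ belong to a separable Hilbert space $\mathcal F$, and $z_t$ may be correlated with $u_t$.

Florens and Van Bellegem (2014) estimate $\varphi$ with a functional instrument and raise two questions. When is an instrument strong? What does efficient estimation mean in infinite dimension? Their theory assumes independent observations. Their application, however, regresses British growth on annual fertility curves that shift over five decades. Its instrument is constant on each of eight age groups, so the moment conditions alone cannot identify an infinite dimensional slope. The present paper takes up both questions for persistent curves, whose drift is itself a source of identification.

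In finite dimension this source is well understood. Cointegrating vectors can be estimated with irrelevant or deterministic trending instruments (Phillips & Hansen, 1990; Phillips, 2014), and the efficiency bound involves a conditional long-run variance (Phillips, 1991). Under stationary long memory, regression at low frequencies remains consistent (Robinson, 1994). For a growing number of unit root regressors, Smeekes and Wijler (2021) and Mei and Shi (2024) bound eigenvalues of the Gram matrix and derive upper bounds for sparse estimators.

Work on functional instruments mostly assumes independent or stationary data (Johannes, 2016; Benatia, Carrasco, & Florens, 2017; Seong & Seo, 2021). Cointegrated curves are studied by Chang, Kim, and Park (2016) and Beare, Seo, and Seo (2017). The closest regression result that we know is that of Nam and Seo (2025), who assume finitely many stochastic trends and obtain the rate $1/n$ on their span. Exact minimax constants are known in white noise (Pinsker, 1980) and in exogenous functional regression with independent data (Meister, 2011). We know of no minimax rate or efficiency bound for (1.1) with infinitely many trends.

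Neither theory carries over directly. Whatever part of $\varphi$ is left unestimated leaves a stochastic trend in the residual, and this trend masks the lowest frequencies, where the information is concentrated. The effective noise level therefore depends on the estimation error. Accounting for this feedback leads to a new efficiency bound.

Section 2 derives the minimax rate and a criterion for instrument strength. Section 3 gives the efficiency bound, an estimator that approaches it, and the rate for inner products. The proofs are in the appendix.

## 2 The persistent model and the rate of convergence

### 2.1 Assumptions and estimators

Let $(e_j)$ be a known orthonormal basis of $\mathcal F$. Write $h_j=\langle h,e_j\rangle$ and $\mathcal F_N=\operatorname{span}(e_1,\dots,e_N)$. Fix $s>0$, $R>0$ and $a>1/2$, and set

$$\Phi=\Big\{\varphi:\sum_j j^{2s}\varphi_j^2\le R^2\Big\},\qquad \Lambda e_j=j^{-2a}e_j .$$

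Throughout, $\varphi\in\Phi$ and $\mu\in\mathbb R$ are unknown. Spectral densities are normalized so that their value at zero is the long-run covariance. The symbol $\preceq$ denotes the order of self-adjoint operators, $\Delta$ is the first difference, and $L$ is a large constant.

**Assumption 1.** *For some $0<d<3/2$, the process $\Delta z_t$ is centered and second order stationary, with spectral density $|1-e^{i\omega}|^2F(\omega)$. For some operator $0\preceq\Lambda_0\preceq LI$,*

$$L^{-1}(|\omega|^{-2d}\Lambda+\Lambda_0)\preceq F(\omega)\preceq L(|\omega|^{-2d}\Lambda+\Lambda_0),\qquad 0<|\omega|\le\pi .$$

*All the variables $\langle\Delta z_t,h\rangle$ lie in the closed linear span of one sequence of independent, centered, unit variance variables with densities bounded by $L$.*

The case $d=1$ is a unit root, and $d<1/2$ covers stationary long memory. The unknown operator $\Lambda_0$ describes a transitory component, such as measurement error. The operators need not commute. Every Gaussian process satisfies the last condition.

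**Assumption 2.** *For every $f\in\mathbb R^n$, $\mathbb E(\sum_tf_tu_t)^2\le L\sum_tf_t^2$.*

A centered error with a bounded spectral density qualifies. The dependence between $u$ and $z$ is unrestricted.

An instrument is represented by its standardized scores $w_t=(w_{t1},w_{t2},\dots)$, and $P_N$ keeps the first $N$ of them. Put

$$r_n=\frac1{n-1}\sum_{t=2}^nw_t\Delta y_t,\qquad T_nh=\frac1{n-1}\sum_{t=2}^nw_t\langle\Delta z_t,h\rangle .$$

**Assumption 3.** *The operator $Th=\mathbb E(w_t\langle\Delta z_t,h\rangle)$ does not depend on $t$. For some $b>1/2$ and all $N$,*

$$\|Th\|^2\le L\sum_jj^{-2b}h_j^2\ \text{ on }\mathcal F,\qquad \|P_NTh\|^2\ge L^{-1}N^{-2b}\|h\|^2\ \text{ on }\mathcal F_N,$$

$$\mathbb E\|P_N(T_n-T)\|^2+\mathbb E\|P_N(r_n-T_n\varphi)\|^2\le LN/n .$$

The first line is a link condition in the sense of Chen and Reiss (2011), with degree of ill-posedness $b$. The second says that the instrument is valid and that its sample moments converge at the usual speed.

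We compare two estimators. The first uses the instrument:

$$\hat\varphi^{IV}\in\arg\min_{h\in\Phi\cap\mathcal F_N}\|P_N(r_n-T_nh)\|,\qquad N=\lceil n^{1/(2s+2b+1)}\rceil .$$

The second uses long differences, in the spirit of Griliches and Hausman (1986). Take $N=\lceil n^{d/(s+a+d)}\rceil$ and $B=\lfloor n/(6N)\rfloor$, and form $3N$ consecutive blocks of $2B$ dates. Let $\chi_k$ equal $(2B)^{-1/2}$ on the first half of block $k$, $-(2B)^{-1/2}$ on its second half, and zero elsewhere. Define

$$\hat\varphi^{LD}\in\arg\min_{h\in\Phi\cap\mathcal F_N}\sum_{k=1}^{3N}\Big(\sum_t\chi_k(t)\{y_t-\langle z_t,h\rangle\}\Big)^2 .$$

### 2.2 Minimax rate

In the next theorem the infimum is over all estimators. The supremum is over $\varphi$, $\mu$ and all laws that satisfy the stated assumptions.

**Theorem 2.1.** *Let $L$ exceed a constant depending on $s,a,b,d,R$.*

*(i) Under Assumptions 1 and 2, with no instrument observed,*

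$$\inf\sup\mathbb E\|\hat\varphi-\varphi\|\asymp n^{-sd/(s+a+d)},$$

*and $\hat\varphi^{LD}$ attains this rate. If $d>1/2$, the lower bound holds even when $u$ is Gaussian white noise independent of $z$.*

*(ii) Under Assumptions 1 to 3,*

$$\inf\sup\mathbb E\|\hat\varphi-\varphi\|\asymp\min\big\{n^{-sd/(s+a+d)},\ n^{-s/(2s+2b+1)}\big\},$$

*and the two terms are attained by $\hat\varphi^{LD}$ and $\hat\varphi^{IV}$ respectively.*

### 2.3 Consequences for instrument strength

Since the slope is estimable without instruments, it is natural to call an instrument strong when it improves the minimax rate. Comparing the two exponents gives an exact criterion.

**Corollary 2.1.** *In the setting of Theorem 2.1(ii), the instrument is strong if and only if $s+a>2d(s+b)$.*

As in Florens and Van Bellegem (2014), strength depends jointly on regularity and ill-posedness. Here the condition is necessary as well as sufficient, and it refers to all estimators. If $d\ge1/2$, an instrument can be strong only if $b<a$. If $d>1/2$, part (i) shows that endogeneity has no cost in the minimax rate. For a unit root and $s>a+1$, the whole function is estimated faster than $n^{-1/2}$.

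## 3 Efficient estimation with integrated curves

### 3.1 The Gaussian model and a penalized estimator

We now take any $d>1/2$ and start the process at zero. Regard $\Delta$ as the $n\times n$ difference matrix, and define its powers by the binomial series. The standardized innovations of the regressor are the observable variables

$$\xi_{tj}=j^a\langle(\Delta^dz)_t,e_j\rangle .$$

Let $w_t$ be a finite, infinite or empty list of observed stationary series, for instance the differenced scores of a trending instrument. Put $v_t=(\xi_t,w_t)$.

**Assumption 4.** *The variables $(u_t,v_t)$ are a segment of a centered stationary Gaussian process whose law does not depend on $(\mu,\varphi)$. Its spectral density $S(\omega)$, as an operator on $\ell^2$, is norm continuous at zero and satisfies $L^{-1}I\preceq S(\omega)\preceq LI$. The $\xi$-block of $S(0)$ is $I+\mathcal K$ with $\mathcal K$ compact.*

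This allows serial correlation and endogeneity at all leads and lags, and $w_t$ need not be a valid instrument. Define

$$\gamma=S_{vv}(0)^{-1}S_{vu}(0),\qquad \sigma^2=S_{uu}(0)-S_{uv}(0)\gamma .$$

Thus $\sigma^2>0$ is the long-run variance of $u$ given $v$.

The bound is expressed through a filter $\ell$ on $(0,1]$ and a number $\kappa$, defined together by

$$\ell(x)=1-x^{s+a}\sqrt{\frac{1+\kappa}{x^{2a}+\kappa}},\qquad \kappa=\frac{\int_0^1x^{2a}\ell^2}{\frac{2d}{2d-1}\int_0^1\ell-\int_0^1\ell^2}. \tag{3.1}$$

The last ratio is a continuous function of $\kappa\in[0,2d-1]$ with values in $(0,2d-1)$. A solution therefore exists, and we fix one. The filter decreases from one to zero. Set

$$J_0=\Big(2d\sin\frac{\pi}{2d}\Big)^{2d}\Big(\int_0^1\ell\Big)^{2d-1},\qquad J_1=\int_0^1x^{2a}\ell,\qquad J_2=\int_0^1x^{2s+2a}\frac{\ell}{1-\ell}.$$

Let $\Pi$ be the projection of $\mathbb R^n$ that removes the mean, and take the singular value decomposition

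$$\Pi\Delta^{-d}=\sum_{k=1}^{n-1}\rho_k\psi_k\tilde\psi_k^\top,\qquad \rho_1\ge\rho_2\ge\cdots .$$

For any series, write $y_{[k]}=\sum_t\psi_k(t)y_t$. The $\psi_k$ act as deterministic instruments, as in Phillips (2014). For $d=1$ they are the cosines used by Müller and Watson (2008).

Fix $0<\varepsilon\le1/4$. Let $N=\lceil n^{d/(s+a+d)}\rceil$ and $n_1=\lfloor\sqrt{nN}\rfloor$, and let $v^N_t$ keep at most the first $N$ coordinates of each of $\xi_t$ and $w_t$. The estimator has three steps. The second is a version of the endogeneity correction of Phillips and Hansen (1990).

1. Regress $y_{[k]}$ on the first $N$ coordinates of $z_{[k]}$ over $N<k\le4N$. Call the result $\check\varphi\in\mathcal F_N$.

2. Regress $y_{[k]}-\langle z_{[k]},\check\varphi\rangle$ on $v^N_{[k]}$ over $n_1<k\le2n_1$. Let $\hat\gamma$ be the coefficient and $\hat\sigma^2$ the mean squared residual. Put $\bar\sigma=\varepsilon\max(1,\lfloor\hat\sigma/\varepsilon\rfloor)$ and
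$$m=\Big\lceil\Big(\frac{R^2n^{2d}}{\bar\sigma^2J_0J_2}\Big)^{1/(2s+2a+2d)}\Big\rceil. \tag{3.2}$$

3. Minimize over $h\in\mathcal F_{m-1}$ the criterion
$$\sum_{\varepsilon m<k\le m/\varepsilon}\big(y_{[k]}-\hat\gamma^\top v^N_{[k]}-\langle z_{[k]},h\rangle\big)^2+\frac{n^{2d}}{J_0m^{2d-1}}\sum_{\varepsilon m<j<m}\frac{1-\ell(j/m)}{\ell(j/m)}\,j^{-2a}h_j^2 . \tag{3.3}$$
Let $\hat\varphi_\varepsilon$ be the projection of a minimizer on the ball of radius $R$.

### 3.2 The efficiency bound

**Theorem 3.1.** *Let $s>0$, $a>1/2$ and $d>1/2$, and fix a law satisfying Assumption 4. Then*

$$\lim_{n\to\infty}n^{\frac{2sd}{s+a+d}}\inf_{\hat\varphi}\sup_{\varphi\in\Phi,\,\mu}\mathbb E\|\hat\varphi-\varphi\|^2=C^*:=R^2\,\frac{J_1}{J_2}\Big(\frac{\sigma^2J_0J_2}{R^2}\Big)^{\frac{s}{s+a+d}},$$

*where the infimum includes estimators that know this law. Moreover,*

$$\limsup_{n\to\infty}n^{\frac{2sd}{s+a+d}}\sup_{\varphi\in\Phi,\,\mu}\mathbb E\|\hat\varphi_\varepsilon-\varphi\|^2\longrightarrow C^*$$

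*as $\varepsilon\to0$ through values for which $\sigma/\varepsilon$ is not an integer.*

The estimator uses $s,a,d,R$ and the basis, and we do not claim adaptation to these. Ignorance of $S(\omega)$ has no asymptotic cost.

Instruments affect the bound only through $\sigma$. They help exactly when they predict the error in the long run, given the innovations of the regressor. For a given long-run variance of $u$, endogeneity can only lower the bound.

The number $\kappa$ measures the feedback described in the introduction. In the units of the proof, leaving coordinate $j$ unestimated has a direct cost $(j/m)^{2a}$. It has a further cost $\kappa$, because its trend disturbs the estimation of the other coordinates. The filter (3.1) makes the total cost proportional to the weight of that coordinate in the ellipsoid. As $d$ decreases to $1/2$, $\kappa$ tends to zero and $\ell$ tends to Pinsker's filter $1-x^s$.

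### 3.3 Inner products of the slope

In a Gaussian cointegrating regression with finitely many regressors of order $d$, estimation errors are of order $n^{-d}$. With infinitely many trends, this rate is lost even for a single coordinate.

**Theorem 3.2.** *Let $d>1/2$, and suppose that the $\xi_{tj}$ and $u_t/\sigma$ are all independent and standard normal, with no $w_t$. For every $g\ne0$ in $\mathcal F$ there is $c>0$ such that, for large $n$,*

$$\inf_{\hat G}\sup_{\varphi\in\Phi,\,\mu}\mathbb E\big(\hat G-\langle\varphi,g\rangle\big)^2\ge c\,n^{-2d+\frac{d(2d-1)}{s+a+d}} .$$

*If $\sum_jj^{2a+1}g_j^2<\infty$, then $\langle\check\varphi,g\rangle$ attains this order.*

# APPENDIX

## A Lemmas and proofs

The symbol $\lesssim$ hides constants that do not depend on $n$, $\varphi$ or $\mu$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $s_{\min}$ the smallest singular value. We write $\hat f(\omega)=\sum_tf_te^{it\omega}$, and $\varphi^N$ for the projection of $\varphi$ on $\mathcal F_N$. Two published results are used.

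**(F1)** If a random vector has independent coordinates with densities bounded by $L$, its orthogonal projection on a $K$-dimensional subspace has density bounded by $(CL)^K$, where $C$ is absolute (Rudelson & Vershynin, 2015, Theorem 1.1).

**(F2)** If the entries of a centered Gaussian $K\times N$ matrix have joint covariance $\preceq\delta^2I$, its norm exceeds $\delta(\sqrt K+\sqrt N+x)$ with probability at most $e^{-x^2/2}$. For independent entries see Davidson and Szarek (2001, Theorem II.13). The general case follows from the Sudakov–Fernique inequality and Gaussian concentration.

The first lemma bounds a smallest singular value without independence between rows. A bound that also relies only on the Frobenius norm was obtained for independent rows by Livshyts (2021).

**Lemma A.1.** *Let $X$ be a random $3N\times N$ matrix such that $Xh$ has density at most $C_0^N$ for each unit vector $h$. Then, with $C$ depending only on $C_0$,*

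$$\mathbb E\Big(\frac{N^{3/2}}{s_{\min}(X)\|X\|_F}\Big)^N\le C^N .$$

*In particular, $s_{\min}(X)\gtrsim N^{3/2}/\|X\|_F$ with probability at least $1-e^{-N}$.*

*Proof.* For unit $h$ we have $\mathbb P(\|Xh\|\le r)\le(Cr/\sqrt N)^{3N}$, and hence $\mathbb E\|Xh\|^{-2N}\le(C/N)^N$. Let $\mathcal I$ be the integral of $\|Xh\|^{-2N}$ over $1/2\le\|h\|\le3/2$, divided by the volume of the unit ball. Then $\mathbb E\mathcal I\le(C/N)^N$.

Fix $X$ and a unit vector $h_0$ with $\|Xh_0\|=s_{\min}$. For $\delta\le1/2$, the average of $\|Xh\|^2$ over the ball with center $h_0$ and radius $\delta$ is at most $s_{\min}^2+\delta^2\|X\|_F^2/N$. Jensen's inequality gives

$$\mathcal I\ge\delta^N\big(s_{\min}^2+\delta^2\|X\|_F^2/N\big)^{-N}.$$

Letting $\delta\to0$ shows that $s_{\min}>0$ almost surely. The choice $\delta=s_{\min}\sqrt N/(2\|X\|_F)\le1/2$ yields $\mathcal I\ge\{\sqrt N/(4s_{\min}\|X\|_F)\}^N$. This proves the moment bound, and Markov's inequality gives the rest. $\square$

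### A.1 Proof of Theorem 2.1

*Upper bound for $\hat\varphi^{LD}$.* Define

$$(Xh)_k=\sum_t\chi_k(t)\langle z_t,h\rangle,\qquad \|h\|_B^2=B^{2d}\langle\Lambda h,h\rangle+\langle\Lambda_0h,h\rangle .$$

The sequence $f=\sum_kc_k\chi_k$ sums to zero, so $c^\top Xh$ is a combination of increments. Its variance is $(2\pi)^{-1}\int|\hat f|^2\langle Fh,h\rangle$, where

$$|\hat f(\omega)|^2=|\hat c(2B\omega)|^2\,\frac{2\sin^4(B\omega/2)}{B\sin^2(\omega/2)} .$$

The interval $[\pi/(2B),3\pi/(2B)]$ is a full period of the first factor, and on it the second factor is $\gtrsim B$. Therefore $\int|\hat f|^2|\omega|^{-2d}\gtrsim B^{2d}\|c\|^2$.

The second factor is also $\lesssim\min(B^3\omega^2,B^{-1}\omega^{-2})$. Since $d<3/2$, this gives $\int|\hat\chi_k|^2|\omega|^{-2d}\lesssim B^{2d}$. The $\chi_k$ are orthonormal, so Assumption 1 implies

$$\operatorname{Cov}(Xh)\succeq c_1\|h\|_B^2I,\qquad \mathbb E\|Xh\|^2\lesssim N\|h\|_B^2 \tag{A.1}$$

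for some $c_1>0$.

Let $\|h\|_B=1$ and expand $Xh$ in the independent variables of Assumption 1. A finite part of the expansion has covariance $\succeq c_1I/2$, and so has density at most $C^N$ by (F1). Adding the independent remainder preserves this bound. Lemma A.1 thus applies to the restriction $X_N$ of $X$ to $(\mathcal F_N,\|\cdot\|_B)$.

Let $\tilde r=(\sum_t\chi_k(t)u_t)_k+X(\varphi-\varphi^N)$ be the residual at $\varphi^N$. By minimality, $\|X(\hat\varphi^{LD}-\varphi^N)\|\le2\|\tilde r\|$. Hence, with probability at least $1-e^{-N}$,

$$\|\hat\varphi^{LD}-\varphi^N\|_B\lesssim N^{-3/2}\|X_N\|_F\|\tilde r\| .$$

Since $B^d\asymp N^{s+a}$, we have $\|\varphi-\varphi^N\|_B\lesssim1$. Then (A.1) and Assumption 2 give $\mathbb E\|\tilde r\|^2\lesssim N$ and $\mathbb E\|X_N\|_F^2\lesssim N^2$. By Cauchy–Schwarz the right side has bounded mean.

Finally, $\|h\|\lesssim N^{-s}\|h\|_B$ on $\mathcal F_N$, the truncation error is at most $RN^{-s}$, and the loss never exceeds $2R$. The risk is therefore $\lesssim N^{-s}$.

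*Upper bound for $\hat\varphi^{IV}$.* Let $h=\hat\varphi^{IV}-\varphi^N$. By minimality, $\|P_NT_nh\|\le2\|P_N(r_n-T_n\varphi^N)\|$. As $\|h\|\le2R$,

$$N^{-b}\|h\|\lesssim\|P_NTh\|\lesssim\|P_N(r_n-T_n\varphi)\|+\|P_N(T_n-T)\|+N^{-s-b}.$$

The risk is $\lesssim N^b\sqrt{N/n}+N^{-s}\lesssim n^{-s/(2s+2b+1)}$.

*Lower bounds.* For part (ii), take

$$N=\big\lceil\max\big(n^{d/(s+a+d)},n^{1/(2s+2b+1)}\big)\big\rceil,\qquad B=\lceil n/(\varepsilon N)\rceil,$$

where $\varepsilon$ is a small constant. Consider slopes with $\varphi_j=\pm\delta N^{-s-1/2}$ for $N<j\le2N$ and zero elsewhere. By the Varshamov–Gilbert bound, at least $e^{N/8}$ of them have mutual distances at least $\delta N^{-s}$. If $\delta$ is a small constant, depending on $\varepsilon$, they lie in $\Phi$ and satisfy

$$B^{2d}\langle\Lambda\varphi,\varphi\rangle\le1,\qquad \sum_jj^{-2b}\varphi_j^2\le\varepsilon N/n. \tag{A.2}$$

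Take four independent Gaussian processes:

- $w_{tj}$ and $\eta_t$ are standard white noises;
- $\zeta^+$ is stationary with spectral density $|\omega|^{-2d}\Lambda\,1\{|\omega|>1/B\}$;
- $\zeta^-_0=0$, and $\Delta\zeta^-$ is stationary with spectral density $|1-e^{i\omega}|^2|\omega|^{-2d}\Lambda\,1\{|\omega|\le1/B\}$.

Set $\mu=0$ and

$$z_t=\zeta_t^-+\zeta_t^++\sum_jj^{-b}w_{tj}e_j,\qquad u_t=\eta_t-\langle\zeta_t^+,\varphi\rangle .$$

Assumption 1 holds with $\Lambda_0e_j=j^{-2b}e_j$. By (A.2) the spectral density of $u$ is at most 2, which gives Assumption 2. Moreover $Th=(j^{-b}h_j)_j$. For each $j$, the centered products $w_{tj}\Delta z_t$ and the products $w_{tj}\Delta u_t$ have uniformly bounded second moments and are uncorrelated at lags above one. The latter have mean zero. Assumption 3 follows.

Draw $\varphi$ uniformly from the separated set, and reveal $(\zeta^-,\zeta^+,w)$, which is independent of $\varphi$. The response is

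$$y_t=\langle\zeta_t^-,\varphi\rangle+\sum_jj^{-b}w_{tj}\varphi_j+\eta_t .$$

Let $\bar y_t=y_t-B^{-1}\sum_{l=1}^By_{t-l}$, with $y_t=0$ for $t\le0$. This linear map has determinant one. For $l\le B$,

$$\operatorname{Var}\langle\zeta_t^--\zeta_{t-l}^-,\varphi\rangle\lesssim\langle\Lambda\varphi,\varphi\rangle\int_0^{1/B}B^2\omega^{2-2d}d\omega\lesssim1/B. \tag{A.3}$$

Together with (A.2), this gives $\mathbb E\bar y_t^2\le1+C\varepsilon N/n$, with $C$ independent of $\varepsilon$.

The mutual information between $\varphi$ and the data is at most the entropy of $\bar y$ minus that of $\eta$. It is therefore at most $\frac12\sum_t\log\mathbb E\bar y_t^2\le C\varepsilon N$. For small $\varepsilon$, Fano's inequality shows that every estimator has risk $\gtrsim N^{-s}$.

For part (i), delete $w$ and take $N=\lceil n^{d/(s+a+d)}\rceil$. If $d>1/2$, we may also set $\zeta^+=0$ and remove the frequency cutoff from $\zeta^-$. Indeed the bound in (A.3) survives, because $\int_0^\pi\min(B^2\omega^2,4)\,\omega^{-2d}d\omega\lesssim B^{2d-1}$. In that case $u=\eta$ is independent of $z$. $\square$

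### A.2 Proof of Theorem 3.1

We first describe the singular system of $\Pi\Delta^{-d}$, then remove the short-run dynamics, and then analyze the resulting random matrix.

**Lemma A.2.** *Let $\log^3n\le K=o(n)$.*

*(a) We have $\rho_k\lesssim(n/k)^d$ for $k\ge\log^3n$, and $\rho_k\sim\{n/(\pi k)\}^d$ uniformly for $\log^3n\le k\le K$.*

*(b) For each $\delta>0$, $\int_{\delta<|\omega|\le\pi}|\hat f|^2=o(\|f\|^2)$ uniformly over $f\in\operatorname{span}(\psi_1,\dots,\psi_K)$. The same holds with $\tilde\psi_k$ in place of $\psi_k$.*

*Proof.* (a) Write $(1-x)^d=\sum_lc_lx^l$, and let $\mathcal C$ be the matrix obtained by substituting the cyclic shift for $x$. Its $k$th smallest singular value is $\{2\sin(\pi\lfloor k/2\rfloor/n)\}^d$.

For $l>d$, the beta integral gives $c_l=-\pi^{-1}\sin(\pi d)\int_0^1x^{l-d-1}(1-x)^ddx$. Hence, for $t>d$,

$$(\mathcal C-\Delta^d)_{tt'}=\sum_{r\ge1}c_{t-t'+rn}=-\frac{\sin\pi d}{\pi}\int_0^1\frac{x^{t+n-t'-d-1}(1-x)^d}{1-x^n}\,dx .$$

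As a function of $t$, this is analytic and uniformly bounded on $\operatorname{Re}t\ge d+1$. On each block $2^i\le t<2^{i+1}$ with $2^{i-1}\ge d+1$, a Taylor polynomial of degree $O(\log n)$ about the midpoint therefore approximates it within $n^{-d-2}$.

It follows that $\mathcal C-\Delta^d$ is the sum of a matrix of rank $O(\log^2n)$ and a matrix of norm at most $n^{-d-1}$. Weyl's inequalities locate the small singular values of $\Delta^d$. Taking reciprocals, and noting that $\Pi$ causes a change of rank one, proves (a).

(b) We can write $f=\Pi\Delta^{-d}h$ with $\|h\|\le\|f\|/\rho_K$. For the vectors $\tilde\psi_k$, the time reversal of $f$ has the form $\Delta^{-d}h$ with the same bound. Let $p=\lceil d\rceil$. As $\|\Delta^{p-d}\|\le2$, the interior differences of order $p$ of $f$ have norm at most $2\|f\|/\rho_K=o(\|f\|)$.

Divide the dates into windows of length between $W$ and $2W$, with $W$ fixed. Then $f$ is within $o(\|f\|)$ of a sequence that is a polynomial of degree below $p$ on each window. For such a sequence, extended by zero, the squared norm of the first differences is at most $C/W$ times its own squared norm. Letting $n\to\infty$ and then $W\to\infty$ gives $\int|1-e^{i\omega}|^2|\hat f|^2=o(\|f\|^2)$. $\square$

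Put $u_t^+=u_t-\gamma^\top v_t$ and $\Xi_{kj}=\sum_t\tilde\psi_k(t)\xi_{tj}$, so that

$$\langle z_{[k]},e_j\rangle=\rho_kj^{-a}\Xi_{kj}.$$

Each of the arrays $\Xi$ and $(v_{[k]})$ has covariance between $L^{-1}I$ and $LI$. Let $U=(I+P\mathcal KP)^{1/2}$, where $P$ projects on the first $\lfloor\sqrt N\rfloor$ coordinates. The operators $U$ and $U^{-1}$ are uniformly bounded, and they act as the identity on the remaining coordinates.

**Lemma A.3.** *There are arrays $G$ and $\eta$ of independent standard normal variables, and an array $v^\circ$ with independent $N(0,S_{vv}(0))$ rows, such that $\eta$ is independent of $(G,v^\circ)$ and the following holds. On the rows $k\le2n_1$, each of the centered Gaussian arrays*

$$\Xi-GU,\qquad (v_{[k]}-v_k^\circ),\qquad (u^+_{[k]}-\sigma\eta_k)$$

*has a covariance operator of norm $o(1)$.*

*Proof.* The process $(u_t^+/\sigma,v_t)$ has a spectral density $S_+$ that is bounded above and below and continuous at zero, with $S_+(0)=\operatorname{diag}(1,S_{vv}(0))$. Filtering by $S_+(0)^{1/2}S_+(\omega)^{-1/2}$ turns it into Gaussian white noise with covariance $S_+(0)$.

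The difference between the two processes has spectral density $\{S_+(\omega)^{1/2}-S_+(0)^{1/2}\}^2$, which is bounded and tends to zero as $\omega\to0$. By Lemma A.2(b), its transforms by $\psi_k$, or by $\tilde\psi_k$, for $k\le2n_1$ have covariance of norm $o(1)$.

The corresponding transforms of the white noise define $\eta$, $v^\circ$ and $G(I+\mathcal K)^{1/2}$. Finally, $\|(I+\mathcal K)^{1/2}-U\|\to0$ because $\mathcal K$ is compact. $\square$

*Normalization.* For a deterministic $m\asymp N$, define

$$x_j=\frac jm,\qquad \alpha_k=\Big(\frac{\pi m}n\Big)^{2d}\rho_k^2,\qquad \nu=\frac{\sqrt m}{\sigma}\Big(\frac n{\pi m}\Big)^d,\qquad \theta_j=\nu j^{-a}\varphi_j,\qquad \beta_n=\frac{m^{2a+1}}{\nu^2}.$$

Then $\alpha_k\sim(m/k)^{2d}$ for $k\asymp m$, and

$$\frac{\langle z_{[k]},\varphi\rangle}{\sigma}=\sqrt{\frac{\alpha_k}m}\sum_j\Xi_{kj}\theta_j,\qquad \|\varphi\|^2=\frac{\beta_n}m\sum_jx_j^{2a}\theta_j^2 .$$

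Put

$$\tau_0=\pi^{2d}/J_0,\qquad q=\tau_0(1-\ell)/\ell,\qquad q_\varepsilon(x)=q(x)1\{x>\varepsilon\},\qquad q_j=q_\varepsilon(x_j).$$

In these coordinates, the penalty in (3.3) divided by $\sigma^2$ is $\sum_{j<m}q_j\theta_j^2$. If $m$ is given by (3.2) with a constant $\bar\sigma$, the set $\Phi$ becomes

$$\frac1m\sum_jx_j^{2s+2a}\theta_j^2\le\frac{\bar\sigma^2}{\sigma^2}\frac{J_2}{\tau_0}\{1+o(1)\}, \tag{A.4}$$

and

$$n^{\frac{2sd}{s+a+d}}\beta_n\frac{J_1}{\tau_0}\longrightarrow C^*(\sigma/\bar\sigma)^{\frac{2(a+d)}{s+a+d}}. \tag{A.5}$$

We must therefore show that the minimax risk, in units of $\beta_n$, is asymptotically $J_1/\tau_0$.

The fixed point equations in the next proof are familiar in random matrix theory (Hachem, Loubaton, & Najim, 2007). We derive them directly because the penalty vanishes on some coordinates and is unbounded on others.

**Lemma A.4.** *Fix $\varepsilon,\delta\in(0,1/4]$ and $\varepsilon'\in\{0,\varepsilon\}$. Restrict $G$ to the rows $\delta m<k\le m/\delta$ and the columns $\varepsilon'm<j<m$. Let*

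$$A=\operatorname{diag}(\alpha_k),\quad Q=\operatorname{diag}(q_j),\quad D=\operatorname{diag}(x_j^{2a}),\quad X=A^{1/2}G/\sqrt m,\quad M=(Q+X^\top X)^{-1}.$$

*There are numbers $\tau_*$ and $\kappa_*$, which tend to $\tau_0$ and $\kappa$ as $(\varepsilon,\delta)\to0$, such that as $n\to\infty$:*

*(a) $m^{-1}\mathbb E\operatorname{tr}(DM)\to\int_{\varepsilon'}^1x^{2a}/(q_\varepsilon+\tau_*)$;*

*(b) $\kappa_n:=m^{-1}\mathbb E\operatorname{tr}(AXMDMX^\top)\to\kappa_*$;*

*(c) $q_j^2\,\mathbb E(MDM)_{jj}=\{q_j/(q_j+\tau_*)\}^2(x_j^{2a}+\kappa_*)+o(1)$, uniformly in $j$.*

*Proof.* (a) We prove slightly more, replacing $A$ by $(A^{-1}+\vartheta I)^{-1}$ for $|\vartheta|\le\delta^{2d}/2$. The entries of $A$ are bounded above and below. There are more than $3m$ rows, so Lemma A.1 and (F2) show that $\|M\|$ and $\|X\|$ are bounded in every $L^p$ for large $n$. This remains true after deleting a row or a column.

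Let $W=A-AGMG^\top A/m$, so that $0\preceq W\preceq A$. Put $\hat\tau=\operatorname{tr}W/m$ and $\hat\lambda=\operatorname{tr}M/m$. Since $I-XMX^\top$ has at least $2m$ unit eigenvalues, $\hat\tau$ is bounded above and away from zero. Block inversion and the Sherman–Morrison formula give

$$M_{jj}=\frac1{q_j+G_{\cdot j}^\top W^{(j)}G_{\cdot j}/m},\qquad W_{kk}=\frac1{\alpha_k^{-1}+\vartheta+G_{k\cdot}M^{[k]}G_{k\cdot}^\top/m}, \tag{A.6}$$

where $(j)$ indicates deletion of column $j$ and $[k]$ deletion of row $k$.

In each quadratic form, the Gaussian vector is independent of the matrix. The form thus differs from the normalized trace by $O(m^{-1/2})$ in $L^p$. The deletions are changes of rank one, so the two forms equal $\hat\tau$ and $\hat\lambda$ up to the same error. Averaging (A.6) over $j$ and $k$ shows that $(\hat\tau,\hat\lambda)$ solves, up to $o_p(1)$,

$$\tau=\int_\delta^{1/\delta}\frac{dx}{x^{2d}+\vartheta+\lambda},\qquad \lambda=\int_{\varepsilon'}^1\frac{dx}{q_\varepsilon(x)+\tau}. \tag{A.7}$$

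Eliminating $\lambda$ gives

$$1=\int_\delta^{1/\delta}\Big\{\tau(x^{2d}+\vartheta)+\int_{\varepsilon'}^1\frac{\tau}{q_\varepsilon+\tau}\Big\}^{-1}dx .$$

The right side is continuous and strictly decreasing in $\tau$. It exceeds one near zero and vanishes at infinity. There is thus a unique root $\tau(\vartheta)$, and $\hat\tau\to\tau(\vartheta)$ in probability. By the moment bounds,

$$\Gamma_n(\vartheta):=m^{-1}\mathbb E\operatorname{tr}(DM)\longrightarrow\Gamma(\vartheta):=\int_{\varepsilon'}^1\frac{x^{2a}}{q_\varepsilon+\tau(\vartheta)} .$$

This proves (a) with $\tau_*=\tau(0)$.

As $(\varepsilon,\delta)\to0$ with $\vartheta=0$, the right side of the root equation converges pointwise to a strictly decreasing function. At $\tau_0$, that function equals $\int_0^\infty(\tau_0x^{2d}+\int_0^1\ell)^{-1}dx$, which is one by the definition of $J_0$. Hence $\tau_*\to\tau_0$, and the corresponding $\lambda_*$ tends to $\lambda_0=\int_0^1\ell/\tau_0$.

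(b) Differentiation shows that $\kappa_n=\Gamma_n'(0)$. The moment bounds make $\Gamma_n''$ uniformly bounded near zero. Put

$$\mathcal A=\int_\delta^{1/\delta}(x^{2d}+\lambda_*)^{-2},\qquad \mathcal B=\int_{\varepsilon'}^1(q_\varepsilon+\tau_*)^{-2}.$$

By (A.7), $\mathcal A<\tau_*/\lambda_*$ and $\mathcal B\le\lambda_*/\tau_*$. So $\mathcal A\mathcal B<1$, and the implicit function theorem gives $\tau'(0)=-1/(\mathcal A^{-1}-\mathcal B)$. Consequently

$$\kappa_n\to\kappa_*:=\Gamma'(0)=\frac{\int_{\varepsilon'}^1x^{2a}(q_\varepsilon+\tau_*)^{-2}}{\mathcal A^{-1}-\mathcal B}.$$

As $(\varepsilon,\delta)\to0$, we have $\mathcal A\to\frac{2d-1}{2d}\,\tau_0/\lambda_0$. Since $(q+\tau_0)^{-1}=\ell/\tau_0$, the limit of $\kappa_*$ is the ratio in (3.1).

(c) Take $\vartheta=0$, and pad $M^{(j)}$ with a zero row and column. Block inversion gives

$$(MDM)_{jj}=M_{jj}^2\big\{x_j^{2a}+\|D^{1/2}M^{(j)}X^\top X_{\cdot j}\|^2\big\}.$$

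The column $X_{\cdot j}$ has covariance $A/m$ and is independent of $M^{(j)}X^\top$. Also, $M-M^{(j)}$ has rank one. The squared norm therefore has mean $\kappa_n+O(1/m)$, and it is bounded in $L^2$. By (A.6), the variable $q_jM_{jj}\in[0,1]$ differs from $q_j/(q_j+\tau_*)$ by $o_p(1)$, uniformly in $j$. This proves (c). $\square$

*Proof of the upper bound.* Fix $\varepsilon<\sigma$ such that $\sigma/\varepsilon$ is not an integer. In Steps 1 and 2, all bounds hold outside an event of probability at most $Ce^{-cN}$, uniformly in $\varphi\in\Phi$. That event contributes negligibly to the risk, since the loss is at most $4R^2$.

Upper bounds on norms come from (F2). Lower bounds on singular values come from Lemma A.1, applied to disjoint blocks of rows when there are many more rows than columns.

*Step 1: the preliminary estimators.* On the rows $N<k\le4N$ we have $\rho_k\asymp N^{s+a}$. The first $N$ columns of $\Xi$ have $s_{\min}\gtrsim\sqrt N$, and the residual at $\varphi^N$ has norm $\lesssim\sqrt N$. Thus

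$$\|\Lambda^{1/2}(\check\varphi-\varphi^N)\|\lesssim N^{-s-a}.$$

The same bound holds for the deterministic tail $\varphi-\varphi^N$.

On the rows $n_1<k\le2n_1$, the vector $(\langle z_{[k]},\varphi-\check\varphi\rangle)_k$ therefore has norm $\lesssim\sqrt{n_1}(N/n_1)^d=o(\sqrt{n_1})$. Let $V$ have rows $v^N_{[k]}$, and let $\gamma^N$ be the matching part of $\gamma\in\ell^2$. By Lemma A.3, the response in the second regression is

$$V\gamma^N+\sigma\eta+o(\sqrt{n_1}).$$

We have $s_{\min}(V)\asymp\|V\|\asymp\sqrt{n_1}$. Since $\eta$ is independent of $v^\circ$, we also have $\|V^\top\eta\|\lesssim\sqrt{n_1N}+o(n_1)=o(n_1)$. It follows that

$$\|\hat\gamma-\gamma^N\|=o(1),\qquad \hat\sigma=\sigma+o(1).$$

In particular $\bar\sigma=\varepsilon\lfloor\sigma/\varepsilon\rfloor\le\sigma$, and $m$ may be treated as deterministic.

*Step 2: reduction to independent variables.* Use the notation of Lemma A.4 with $\delta=\varepsilon$ and $\varepsilon'=0$, and define the columns $X_{\cdot j}$ for $j\ge m$ by the same formula. Reparametrize $\theta$ as $U\theta$. This changes only the first $\sqrt N$ coordinates, which are not penalized.

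By (A.4), $\sum_{j>\varepsilon m}\theta_j^2\lesssim m$. By Lemma A.3 and Step 1, the normalized regression (3.3) has a design $\tilde X$ and a disturbance $\tilde r$ such that

$$\|\tilde X-X\|=o(1),\qquad \|\tilde r-r\|=o(\sqrt m),\qquad r=\eta+\sum_{j\ge m}\theta_jX_{\cdot j}.$$

Let $\tilde M=(Q+\tilde X^\top\tilde X)^{-1}$. On the coordinates $j<m$, the estimation error and its idealized version are

$$h=\tilde M(\tilde X^\top\tilde r-Q\theta),\qquad h^\circ=M(X^\top r-Q\theta).$$

The norms of $M$, $\tilde M$ and $X$ are bounded. The vector $Q\theta$ involves only coordinates $j>\varepsilon m$, and $MQ=I-MX^\top X$. Hence $\|h^\circ\|\lesssim\sqrt m$, and

$$h-h^\circ=\tilde M\big\{(X^\top X-\tilde X^\top\tilde X)h^\circ+\tilde X^\top\tilde r-X^\top r\big\}=o(\sqrt m).$$

Undoing the reparametrization changes the normalized loss by $o(1)$, because $x_j^{2a}=o(1)$ for $j\le\sqrt N$. The risk divided by $\beta_n$ is thus at most $\mathcal R(\theta)+o(1)$, where

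$$\mathcal R(\theta)=\frac1m\mathbb E\|D^{1/2}h^\circ\|^2+\frac1m\sum_{j\ge m}x_j^{2a}\theta_j^2 .$$

*Step 3: the maximal risk.* Changing the sign of a column of $G$ preserves its law, so all cross terms vanish:

$$\mathcal R(\theta)=\mathcal V_n+\frac1m\sum_jc_j\theta_j^2,\qquad c_j=\begin{cases}q_j^2\,\mathbb E(MDM)_{jj},&j<m,\\ x_j^{2a}+\kappa_n,&j\ge m.\end{cases}$$

Using $X^\top X=M^{-1}-Q$, the variance term is

$$\mathcal V_n=\frac1m\mathbb E\operatorname{tr}(DMX^\top XM)=\frac1m\mathbb E\operatorname{tr}(DM)-\frac1m\sum_{\varepsilon m<j<m}\frac{c_j}{q_j}.$$

The filter (3.1) satisfies

$$\Big(\frac q{q+\tau_0}\Big)^2(x^{2a}+\kappa)=(1+\kappa)x^{2s+2a}\qquad(0<x<1),$$

while $x^{2a}+\kappa\le(1+\kappa)x^{2s+2a}$ for $x\ge1$.

Write $o_\varepsilon(1)$ for terms that vanish, uniformly in $j$, when $n\to\infty$ and then $\varepsilon\to0$. By Lemma A.4,

$$c_j\le\{1+o_\varepsilon(1)\}(1+\kappa)x_j^{2s+2a}\quad\text{for all }j,$$

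with equality for $\varepsilon m<j<m$. Here we use $\kappa>0$ and the fact that $c_j=0$ for $j\le\varepsilon m$. Since $\int_0^1x^{2s+2a}/q=J_2/\tau_0$,

$$\mathcal V_n=\frac{J_1}{\tau_0}-(1+\kappa)\frac{J_2}{\tau_0}+o_\varepsilon(1).$$

Combining these relations with (A.4) gives $\sup_\theta\mathcal R(\theta)\le J_1/\tau_0+o_\varepsilon(1)$. As $\bar\sigma\to\sigma$ when $\varepsilon\to0$, (A.5) proves the upper bound.

*Proof of the lower bound.* Define $m$ by (3.2) with $\bar\sigma=\sigma$, and set $\mu=0$. Draw independent $\theta_j\sim N(0,(1-\varepsilon)/q_j)$ for $\varepsilon m<j<m$, and set the other coordinates to zero.

The prior variances are bounded. By (A.4) and Bernstein's inequality, $\varphi\notin\Phi$ has probability at most $Ce^{-cm}$. Estimators may be projected on the ball of radius $R$ without increasing their loss on $\Phi$. The minimax risk is therefore at least the Bayes risk minus an exponentially small term.

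Reveal the whole path $(v_t)_{t\in\mathbb Z}$. Given this path, $(u_1,\dots,u_n)$ is Gaussian with known mean. Its covariance is the Toeplitz matrix $\mathcal T_n(f)$ with symbol $f=S_{uu}-S_{uv}S_{vv}^{-1}S_{vu}$. This symbol is bounded above and below and is continuous at zero, with $f(0)=\sigma^2$.

Complete the $\psi_k$ to an orthonormal basis with the constant vector $\psi_0$. In this basis, let $\Omega=\sigma^2\mathcal T_n(f)^{-1}$, and let $Y$ be the normalized design, whose rows for $k\ge1$ have entries $\sqrt{\alpha_k/m}\,\Xi_{kj}$. The posterior covariance is $\{Q/(1-\varepsilon)+Y^\top\Omega Y\}^{-1}$. The Bayes risk divided by $\beta_n$ is thus at least $(1-\varepsilon)\mathbb E\Psi(\Omega^{1/2}Y)$, where

$$\Psi(Z)=m^{-1}\operatorname{tr}\{D(Q+Z^\top Z)^{-1}\}.$$

Here $Q\succeq q(\varepsilon)I$. With $M_i=(Q+Z_i^\top Z_i)^{-1}$, the matrices $M_i$ and $Z_iM_i$ therefore have norm at most $C_\varepsilon$. The identity

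$$M_1-M_2=M_1\{(Z_2-Z_1)^\top Z_2+Z_1^\top(Z_2-Z_1)\}M_2$$

then gives

$$|\Psi(Z_1)-\Psi(Z_2)|\le C_\varepsilon\min\Big\{\frac{\operatorname{rank}(Z_1-Z_2)}m,\ \frac{\|Z_1-Z_2\|_F}{\sqrt m}\Big\}. \tag{A.8}$$

Since $\|\Omega\|\lesssim1$, (A.8) bounds the effect on $\mathbb E\Psi$ of three changes to $Y$, with $C_\varepsilon$ independent of $\delta$.

- Setting the rows $k\le\delta m$ to zero costs at most $C_\varepsilon\delta+o(1)$, by the rank bound.
- Setting the rows $k>m/\delta$ to zero costs at most $C_\varepsilon\delta^{d-1/2}$, because their expected squared Frobenius norm is $\lesssim\sum_{k>m/\delta}\alpha_k\lesssim m\delta^{2d-1}$.
- Replacing $\Xi$ by $G$ in the remaining rows costs $o(1)$, by Lemma A.3.

What remains is the matrix $X$ of Lemma A.4 with $\varepsilon'=\varepsilon$, padded with zero rows.

For $h\in\mathbb R^n$,

$$h^\top\mathcal T_n(f)^{-1}h=\sup_{h_1}\{2h^\top h_1-h_1^\top\mathcal T_n(f)h_1\}\le\frac1{2\pi}\int\frac{|\hat h|^2}{f}.$$

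By Lemma A.2(b), this implies $X^\top\Omega X\preceq\{1+o(1)\}X^\top X$. Lemma A.4(a) now bounds the lower limit of the normalized Bayes risk from below by

$$(1-\varepsilon)\int_\varepsilon^1\frac{x^{2a}}{q+\tau_*}-C_\varepsilon(\delta+\delta^{d-1/2}).$$

Letting $\delta\to0$ and then $\varepsilon\to0$ gives $J_1/\tau_0$. With (A.5), this completes the proof. $\square$

### A.3 Proof of Theorem 3.2

Use the normalization above with $m=N$. In this model $\Xi=G$ and $u_{[k]}=\sigma\eta_k$ exactly. The rate in the theorem is of order $\nu^{-2}\asymp m^{-2s-2a-1}$.

*Lower bound.* Draw $\theta_1,\dots,\theta_m$ independently from $N(0,c_0)$, and set the other coordinates to zero. For small $c_0$, the event $\varphi\notin\Phi$ has exponentially small probability. As before, it suffices to bound the Bayes risk.

Give $\mu$ a Gaussian prior whose variance tends to infinity, which removes the row $k=0$. The posterior covariance of $\theta$ becomes $M=(I/c_0+X^\top X)^{-1}$, where $X_{kj}=\sqrt{\alpha_k/m}\,G_{kj}$ for $1\le k<n$ and $j\le m$. By rotation invariance, $\mathbb EM=\lambda I$ for some scalar $\lambda$.

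Let $P_0$ project on the kernel of the first $\lfloor m/2\rfloor$ rows of $X$. It has rank at least $m/2$ and is independent of the other rows. Hence

$$\mathbb E\operatorname{tr}(P_0M^{-1})\le m/c_0+\sum_{k>m/2}\alpha_k\lesssim m .$$

By Cauchy–Schwarz, $\operatorname{tr}M\ge(m/2)^2/\operatorname{tr}(P_0M^{-1})$, and Jensen's inequality gives $\lambda\gtrsim1$. The Bayes risk for $\langle\varphi,g\rangle$ equals $\lambda\nu^{-2}\sum_{j\le m}j^{2a}g_j^2$, which is $\gtrsim\nu^{-2}$ for large $n$.

*Upper bound.* Restrict $X$ to the rows $m<k\le4m$. The disturbance $\eta+\sum_{j>m}\theta_jX_{\cdot j}$ is centered, is independent of the first $m$ columns, and has covariance $\preceq CI$. By Lemma A.1, the least squares error in $\theta$ has second moment matrix $\preceq C\,\mathbb E(X^\top X)^{-1}\preceq CI$.

The variance of $\langle\check\varphi,g\rangle$ is therefore $\lesssim\nu^{-2}\sum_jj^{2a}g_j^2$. Its squared bias is at most $R^2m^{-2s-2a-1}\sum_jj^{2a+1}g_j^2$, which is also $\lesssim\nu^{-2}$. $\square$
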